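\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\h}{\mathrm{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nm}[1]{\lVert#1\rVert}
\newcommand{\ds}{\delta^{\star}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{Signal Density and the Complexity of Sparse Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the approximation of an arbitrary vector by $s$ atoms of a dictionary with $N$ atoms and coherence $\mu$. Let $\kappa=\max\{1,\mu s\}$. We show that the smallest possible error can be attained up to a factor $1+\varepsilon$ in time $N^{O(\kappa^2\varepsilon^{-2}\log N)}$, with no assumption on uniqueness or conditioning. Low density removes the logarithm. In time $N^{O(\kappa^2\varepsilon^{-2})}$, one can match, up to a factor $1+\varepsilon+O(\mu^2D^2)$, every $s$-sparse signal whose subvectors have $\ell_1/\ell_\infty$-ratio at most $D$, provided that $\mu D$ is below $1/2$ by a fixed margin. For fixed $\varepsilon$, this is polynomial time at any sparsity $s=O(1/\mu)$. Under the gap exponential time hypothesis, the loss of order $\mu^2D^2$ is unavoidable in polynomial time. Under the exponential time hypothesis, the exponent $\kappa^2$ is optimal up to logarithmic factors.
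\end{abstract}

\section{Introduction}

Let $A\in\C^{M\times N}$ be a dictionary whose unit-norm columns (atoms) satisfy $|a_i^\h a_j|\le\mu$ for $i\ne j$. Given $y\in\C^M$ and $1\le s\le N$, the sparse approximation problem is
\begin{equation}\label{eq:problem}
\text{minimize }\nm{y-Ax}_2\quad\text{subject to }\nm{x}_0\le s.
\end{equation}
An algorithm achieves \emph{ratio} $R$ if it returns an $s$-sparse vector whose error is at most $R$ times the minimum. The problem is NP-hard \cite{Nat}, and the classical coherence-based ratios require $\mu s$ to be below about $1/2$ \cite{GMS,TGMS,Tropp}. We ask how close to the optimum one can get, at what cost, and which property of the signal decides the answer.

\subsection{Contributions and Outline}

Studer \cite{Studer} argued that the $\delta$-density $\delta(x)=\nm{x}_1/\nm{x}_\infty$, with $\delta(0)=0$, is more relevant to coherence-based results than sparsity; the ratio also appears in \cite{TN}. We give this view a complexity-theoretic form, using the following variant.

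\begin{defi}[Hereditary Density]
The hereditary density of $x\in\C^N$ is $\ds(x)=\max_{P}\delta(x_P)$, where $P$ ranges over all index sets.
\end{defi}

Section~\ref{sec:density} collects its basic properties. Section~\ref{sec:upper} gives an approximation scheme for \eqref{eq:problem} that applies to all inputs and is quasi-polynomial for $s=O(1/\mu)$. It also gives an algorithm that is polynomial in the same range and competes with all signals of sufficiently low hereditary density. Section~\ref{sec:lower} contains conditional lower bounds and a discussion of earlier work. In particular, under the gap exponential time hypothesis, the best polynomial-time ratio at sparsity $O(1/\mu)$ and density $\rho/\mu$ is $1+\Theta(\rho^2)$ for $0<\rho\le1/4$. Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\subsection{Notation}

We write $E=A^\h A-I$ and $\kappa=\max\{1,\mu s\}$. The vector $x_P$ agrees with $x$ on $P$ and vanishes elsewhere; we identify it with an element of $\C^P$ when convenient. The matrix $A_P$ consists of the columns indexed by $P$. The standard unit vectors are $e_j$, the all-ones vector is $\one$, and the norm of a matrix is its spectral norm.

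The input consists of $A$, $y$, $s$, a coherence bound $\mu\in(0,1]$, and an accuracy $\varepsilon\in(0,1]$, all with rational real and imaginary parts. Running times omit a factor that is polynomial in the input length $L$. All algorithms are deterministic.

\section{Properties of the Hereditary Density}\label{sec:density}

Let $m_1\ge\dots\ge m_r>0$ be the non-zero magnitudes of $x\neq0$. Among the subvectors with a given largest magnitude, the densest one contains all entries of at most that magnitude. Hence,
\[
\ds(x)=\max_{t}\frac{1}{m_t}\sum_{i\ge t}m_i
\qquad\text{and}\qquad \delta(x)\le\ds(x)\le\nm{x}_0 .
\]
Signals whose non-zero entries have equal modulus satisfy $\ds(x)=\nm{x}_0$. If $m_{i+1}\le\alpha m_i$ for all $i$ and some $\alpha<1$, then $\ds(x)\le1/(1-\alpha)$, whatever the sparsity. Finally, $\ds$ cannot increase when entries are set to zero.

\section{Approximation Guarantees}\label{sec:upper}

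\subsection{Main Results}

The first result places no restriction on the dictionary, the sparsity, or the vector $y$.

\begin{thm}[Approximation Scheme]\label{thm:general}
There is an algorithm with running time $N^{O(\kappa^2\varepsilon^{-2}\log N)}$ that returns an $s$-sparse vector $\hat x$ with
\[
\nm{y-A\hat x}_2\le(1+\varepsilon)\min_{\nm{x}_0\le s}\nm{y-Ax}_2 .
\]
\end{thm}

The second result runs in polynomial time for fixed $\kappa$ and $\varepsilon$. Its loss depends on the density and not on the sparsity.

\begin{thm}[Signals with Low Density]\label{thm:low}
Fix a rational $\eta\in(0,1/4]$. There are a constant $C_\eta$ and an algorithm with running time $N^{C_\eta\kappa^2\varepsilon^{-2}}$ that returns an $s$-sparse vector $\hat x$ such that
\begin{equation}\label{eq:oracle}
\nm{y-A\hat x}_2\le\big(1+\varepsilon+C_\eta\,\mu^2\ds(x)^2\big)\nm{y-Ax}_2
\end{equation}
for every $s$-sparse $x$ with
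\begin{equation}\label{eq:low}
\mu\,\ds(x)\le 1/2-\eta .
\end{equation}
Moreover, in time $N^{C_\eta\kappa^2}$ one can compute a list that contains the support of every such $x$ with $y=Ax$.
\end{thm}

\subsection{The Algorithm}\label{sec:alg}

A \emph{guess} is a choice among $N^{O(1)}$ alternatives. We say that an object can be computed with $R$ guesses if a polynomial-time procedure that makes at most $R$ guesses outputs it for some sequence of choices. Trying all sequences takes time $N^{O(R)}$.

Appendix~\ref{app:theorems} reduces both theorems to the following setting, in which $x$ and $n$ are unknown:
\begin{equation}\label{eq:setting}
N\ge4,\quad \varepsilon\ge N^{-1},\quad N^{-2}\le\mu\le\varepsilon,\quad
y=Ax+n,\quad \nm{x}_0\le s,\quad \nm{n}_2\le1 .
\end{equation}
Put $k=5\max\{s,\lceil1/\mu\rceil\}$ and $K=\mu k$, so that $5\le K\le10\kappa$. We treat two cases in parallel.
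\begin{itemize}
\item In the \emph{general case}, nothing else is assumed. We set $\eta=1/4$ and $\Lambda=\log N$.
\item In the \emph{low-density case}, $\rho=\mu\ds(x)\le1/2-\eta$, and no subvector of $x$ has a smaller error than $x$. We set $\Lambda=1$.
\end{itemize}
Implied constants may depend on $\eta$. The algorithm has three stages. The first one locates the large entries of $x$; the proof is in Appendix~\ref{app:local}.

\begin{lem}[Localization]\label{lem:local}
With $O(K^2\Lambda)$ guesses, one can compute a set $U$ with $|U|\le k$ and $\nm{x_{U^c}}_1=O(\sqrt k)$. In the low-density case, moreover, $\nm{x_{U^c}}_1=O(\rho/\sqrt\mu)$.
\end{lem}

This stage is a variant of orthogonal matching pursuit (OMP) in a modified inner product. A step whose remaining signal has density $\delta$ can be corrected with about $\mu^2k\delta\Lambda$ guesses. The densities of the corrected steps sum to $O(k)$, whatever the dynamic range of $x$.

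The atoms in $U$ may be linearly dependent, so $x_U$ cannot in general be estimated. The second stage estimates an almost equally good signal instead; the proof is in Appendix~\ref{app:anchor}.

\begin{lem}[Anchoring]\label{lem:anchor}
Given $U$ as in Lemma~\ref{lem:local}, with $O(K^2)$ guesses one can compute a vector $z$ supported on $U$ for which there is an $s$-sparse $x^\circ$ with
\[
x^\circ_{U^c}=x_{U^c},\qquad \nm{x^\circ_U-z}_2\le5,\qquad \nm{y-Ax^\circ}_2\le\nm{n}_2+\varepsilon .
\]
\end{lem}

The third stage solves a convex program near $z$ and rounds its solution; the proof is in Appendix~\ref{app:round}.

\begin{lem}[Rounding]\label{lem:round}
Given $U$ and $z$ as above, with $O(K^2\varepsilon^{-2}\Lambda)$ guesses one can compute an $s$-sparse $\hat x$ such that $\nm{y-A\hat x}_2^2-\nm{n}_2^2$ is at most $O(\varepsilon)$ in the general case and at most $O(\varepsilon+\rho^2)$ in the low-density case.
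\end{lem}

\section{Limits of Efficient Approximation}\label{sec:lower}

\subsection{Lower Bounds}

The exponential time hypothesis (ETH) asserts that 3-SAT with $n$ variables requires time $2^{\Omega(n)}$ \cite{IPZ}. We use its gap version, Gap-ETH \cite{Dinur,MR}, in the following form, which incorporates the degree reduction of \cite{PY}. For some constants $D_0$ and $\varepsilon_0>0$, consider 3-CNF formulas with $n$ variables, each occurring in at most $D_0$ clauses. Then time $2^{\Omega(n)}$ is needed to distinguish satisfiable formulas from those in which every assignment violates at least $\varepsilon_0n$ clauses.

The next result shows that the density term in \eqref{eq:oracle} has the correct order. The proof is in Appendix~\ref{app:gap}.

\begin{thm}[The Quadratic Loss Is Necessary]\label{thm:gap}
Assume Gap-ETH and fix a rational $\rho\in(0,1/2]$. No algorithm with running time $N^{o(\log\log N)}$ achieves ratio $1+\rho^2/20000$ on all instances with $\mu s=\rho$.
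\end{thm}

Since $\ds(x)\le\nm{x}_0$, Theorems~\ref{thm:low} and~\ref{thm:gap} combine as follows.

\begin{cor}[Optimal Polynomial-Time Ratio]
Assume Gap-ETH, and fix $\kappa_0\ge1$ and a rational $\rho\in(0,1/4]$. Consider the instances with $\mu s\le\kappa_0$ for which \eqref{eq:problem} has a minimizer with $\mu\ds(x)\le\rho$. The infimum of the ratios achievable in polynomial time on these instances is $1+\Theta(\rho^2)$, with absolute implied constants.
\end{cor}

Any finite ratio forces an exact solution when one exists. The following result therefore shows that the exponent $\kappa^2$ in both algorithms is optimal up to logarithmic factors. The proof is in Appendix~\ref{app:eth}.

\begin{thm}[The Quadratic Exponent Is Necessary]\label{thm:eth}
Assume ETH and fix a rational $\vartheta\in(1,2]$. Consider instances with $N\le2s$ and $s=\Theta(\mu^{-\vartheta})$ for which $y=Ax$ has an $s$-sparse solution with $\mu\ds(x)\le1/4$. No algorithm with running time $2^{o(\kappa^2)}$ finds an $s$-sparse solution on all of them.
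\end{thm}

\subsection{Discussion}

\subsubsection{Sparsity and Density}
The two quantities play different roles. The product $\mu s$ sets the exponent of the running time. The product $\mu\ds$ sets the accuracy available in polynomial time. By Theorem~\ref{thm:gap}, this accuracy is limited even far inside the range in which OMP recovers all exactly sparse signals.

\subsubsection{Beyond $1/\mu$ Atoms}
The OMP guarantee for sparse signals in \cite{Studer} requires the density that remains after $t$ steps to be below $\frac12(1+1/\mu-t)$, which forces $s<1/\mu$. This limit is tight for OMP with $s$ steps, even under fast decay \cite{HDS}. Up to the margin $\eta$, condition \eqref{eq:low} drops the term $t$. The price is a more expensive algorithm and a weaker notion of recovery. Since representations need not be unique in this range, Theorem~\ref{thm:low} provides a near-best approximant and a list of supports. It returns $x$ itself if $x$ satisfies \eqref{eq:low} and is the only $s$-sparse solution.

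\subsection{Related Results}

OMP achieves ratio $\sqrt{1+6s}$ for $\mu s\le1/3$ \cite{Tropp}. Two-phase greedy methods achieve $\sqrt{1+O(\mu s^2)}$ for small $\mu s$ \cite{GMS,TGMS}, which approaches one only if $s=o(\mu^{-1/2})$. Constant factors are known for small $\mu s$ with $2s$ atoms \cite{Liv}, and under restricted isometry assumptions \cite{CDD}. The guarantees of \cite{DK} concern the captured energy and do not bound the ratio of errors. To our knowledge, no approximation scheme for \eqref{eq:problem} has been published for any fixed value $\mu s>0$.

\c{C}ivril \cite{Civ} ruled out constant ratios at $\mu=s^{-1+\epsilon}$ unless Unique Games is in P, and asked what can be done when $\mu=O(1/s)$. List versions of \eqref{eq:problem} were introduced in \cite{AGNR}, where efficient algorithms were left open. For $\mu\asymp M^{-1/2}$, our exponent $s^2/M$ agrees with the one for certifying the restricted isometry property of random matrices \cite{DKWB}. A small number of outlying eigenvalues is exploited for sparse regression in \cite{KKMR}. There, the assumption concerns the full covariance matrix, whereas here it holds only on small sets of atoms.

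Several of our tools are standard. Lemma~\ref{lem:sample} is Maurey's sampling argument \cite{Pis}, and Lemma~\ref{lem:greedy} is the usual perceptron argument. Linearizing a quadratic form by enumerating samples follows \cite{AKK,Bar}. Determinant maximization is used as in optimal design \cite{KW} and for barycentric spanners \cite{AK}. The last stage combines the $k$-support norm \cite{AFS}, the associated quadratic envelope \cite{Car}, and pipage rounding \cite{AS}. Lemma~\ref{lem:stable} is a small-doubling argument in the spirit of \cite{Fou}.

\section{Conclusions}\label{sec:conclusion}

At sparsity $s=O(1/\mu)$, sparse approximation admits a quasi-polynomial approximation scheme. Under Gap-ETH, the unavoidable loss in polynomial time has order $(\mu\ds)^2$ for $\mu\ds\le1/4$. The algorithms rely on enumeration with large constants and are not intended for practical use. We have not determined the sharp constant in front of $(\mu\ds)^2$. There also remains a gap between the exponents $\log\log N$ and $\log N$ in Theorems~\ref{thm:gap} and~\ref{thm:general}.

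\appendices

\section{Auxiliary Results}

A \emph{word of length $\ell$} is a sum of at most $\ell$ vectors from $\{\pm e_j,\pm\mathrm{i}e_j:1\le j\le N\}$. It is specified by $\ell$ guesses.

\begin{lem}[Sampling]\label{lem:sample}
Let $\nm{w}_1\le b/2$ and $\ell\ge1$. Each of the following bounds holds for some vector $u$ that equals $b/\ell$ times a word of length $\ell$.
\begin{enumerate}
\item[(a)] $\nm{H(w-u)}^2\le\lambda^2b^2/\ell$, where $H$ is a given linear map into a Hilbert space with $\nm{He_j}\le\lambda$ for $j\in\supp w$.
\item[(b)] $\nm{E(w-u)}_\infty\le2\mu b\sqrt{\ln(5N)/\ell}$.
\end{enumerate}
\end{lem}

\begin{proof}
The vector $w/b$ is the mean of a random element of $\{0\}\cup\{\pm e_j,\pm\mathrm{i}e_j:j\in\supp w\}$. Let $u$ be $b$ times the average of $\ell$ independent copies. Then (a) holds in expectation. By Hoeffding's inequality, each of the $2N$ real and imaginary parts of $E(w-u)$ exceeds $\mu b\sqrt{2\ln(5N)/\ell}$ in modulus with probability at most $2/(5N)$. A union bound gives (b).
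\end{proof}

In all applications, $b$ and $\ell$ are integers of size $N^{O(1)}$, so $u$ costs $\ell+2$ guesses.

\begin{lem}[Greedy Correction]\label{lem:greedy}
Let $v_j$ be vectors of norm at most one in a Hilbert space. For every $f$ and $\theta>0$, there is a word $u$ of length $\lfloor4\nm{f}^2/\theta^2\rfloor$ such that $f'=f-\frac\theta2\sum_ju_jv_j$ satisfies $\nm{f'}\le\nm{f}$ and $|\langle v_j,f'\rangle|\le\theta$ for all $j$.
\end{lem}

\begin{proof}
If $|\langle v_j,f\rangle|>\theta$, then $\re\langle\zeta v_j,f\rangle>\theta/2$ for some $\zeta\in\{\pm1,\pm\mathrm i\}$. Subtracting $\theta\zeta v_j/2$ from $f$ lowers its squared norm by at least $\theta^2/4$. Repeat as long as possible.
\end{proof}

The next lemma controls the atoms that are close to the span of an ill-conditioned support.

\begin{lem}[Modified Inner Product]\label{lem:guard}
Let $|S|\le k$ and $\tau=8\mu^2k$. There is a set $Z\subseteq S^c$ with $|Z|\le16K^2$ such that
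\begin{equation}\label{eq:guard}
|a_j^\h f|^2\le\nm{f}_Q^2:=\tau\nm{f}_2^2+\nm{A_Z^\h f}_2^2
\end{equation}
for all $j\notin S$ and all $f$ in the column span $F$ of $A_S$.
\end{lem}

\begin{proof}
The Frobenius norm of $A_S^\h A_S-I$ is at most $K$. Hence, the eigenvectors of $A_SA_S^\h$ in $F$ with eigenvalue below $1/2$ span a space $W$ of dimension at most $4K^2$. For $j\notin S$, let $p_j$ be the orthogonal projection of $a_j$ onto $F$, and let $p_j'$ be the component of $p_j$ orthogonal to $W$. Then
\[
\nm{p_j'}_2^2\le2\nm{A_S^\h a_j}_2^2\le2\mu^2k=\tau/4 .
\]

Let $Q_Z=\tau I+\sum_{j\in Z}p_jp_j^\h$, viewed as an operator on $F$. Choose $Z\subseteq S^c$ to maximize $2^{-|Z|}\det Q_Z$. Adding an index $j\notin S\cup Z$ shows that $p_j^\h Q_Z^{-1}p_j\le1$, which gives \eqref{eq:guard} by the Cauchy--Schwarz inequality. For $j\in Z$, inequality \eqref{eq:guard} is trivial.

Removing an index $j\in Z$ shows that $p_j^\h Q_Z^{-1}p_j\ge1/2$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\sum_{j\in Z}p_jp_j^\h$. Ky Fan's principle gives $\sum_{i>\dim W}\sigma_i\le\sum_{j\in Z}\nm{p_j'}_2^2\le|Z|\tau/4$. Therefore,
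\[
\frac{|Z|}2\le\sum_{j\in Z}p_j^\h Q_Z^{-1}p_j=\sum_i\frac{\sigma_i}{\tau+\sigma_i}\le4K^2+\frac{|Z|}4 .\qedhere
\]
\end{proof}

\section{Proofs of the Approximation Guarantees}

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

Put $\beta=\eta/10$ and $\lambda=12\mu^2k$, and note that $\lambda\ge\mu$. Let $\theta=\sqrt{5/k}$ in the general case and $\theta=\sqrt\mu$ in the low-density case. In both cases, $\theta^2\ge5/k$.

\subsubsection{Absorbing Correlated Noise}
Applying Lemma~\ref{lem:greedy} to $n$ and the atoms gives $n=Av+\tilde n$ with
\begin{equation}\label{eq:absorb}
\nm{v}_0\le4k/5,\qquad\nm{v}_1\le2/\theta,\qquad\nm{\tilde n}_2\le1,\qquad\nm{A^\h\tilde n}_\infty\le\theta .
\end{equation}
This decomposition is used only in the analysis. Put $\tilde x=x+v$ and $S=\supp\tilde x$. Then $y=A\tilde x+\tilde n$ and $|S|\le k$.

The procedure first guesses the set $Z$ of Lemma~\ref{lem:guard} for $S$. The formula in \eqref{eq:guard} then defines a known inner product on $\C^M$. By \eqref{eq:absorb},
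\begin{equation}\label{eq:noiseQ}
\nm{\tilde n}_Q^2\le\tau+16K^2\theta^2\le25K^2\theta^2 .
\end{equation}
Starting from $T=\varnothing$, the procedure grows a set $T\subseteq S$ in rounds.

\subsubsection{The Start of a Round}
Let $F_T$ be the column span of $A_T$. Let $v_j\in F_T$ be the vector with $\langle v_j,f\rangle_Q=a_j^\h f$ for all $f\in F_T$. While some $j\notin T$ has $\nm{v_j}_Q>1$, add the first such $j$ to $T$ and recompute. By \eqref{eq:guard}, only indices from $S$ are added. Afterwards,
\begin{equation}\label{eq:closed}
|a_j^\h f|\le\nm{f}_Q\qquad(j\notin T,\ f\in F_T).
\end{equation}
Write $x'=\tilde x_{T^c}$, $m=\nm{x'}_\infty$, and $\delta=\delta(x')$. If $m\le\theta/\beta^2$, stop and output $U=T$. The procedure does not know $m$ or $\delta$; we account for this below.

Otherwise, let $P$ be the $Q$-orthogonal projector onto $F_T$. For $j\in S\setminus T$ and $f\in F_T$, inequality \eqref{eq:closed} and $j\notin Z$ give
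\[
|\langle a_j,f\rangle_Q|\le\tau|a_j^\h f|+\mu\sqrt{|Z|}\,\nm{A_Z^\h f}_2\le\lambda\nm{f}_Q .
\]
Thus, $\nm{Pa_j}_Q\le\lambda$. The procedure computes the residual correlations $c_j=a_j^\h(y-Py)$ for $j\notin T$. With $g=P(Ax'+\tilde n)$, they satisfy
\begin{equation}\label{eq:corr}
c_j=x'_j+(Ex')_j+a_j^\h\tilde n-a_j^\h g,\qquad
|a_j^\h g|\le\nm{g}_Q\le\lambda\delta m+5K\theta .
\end{equation}
The type of the next step depends on the \emph{load} $q=\lambda\delta+K^2\theta^2/m^2$.

\subsubsection{Greedy Steps}
Suppose that $q\le\beta^2/36$. Then each of the three error terms in \eqref{eq:corr} is at most $\beta m$. Since $3\beta<1/2$, an index that maximizes $|c_j|$ belongs to $S$. Add it to $T$. This needs no guess.

\subsubsection{Corrected Steps}
Suppose that $q>\beta^2/36$. Put $w=x'/m$ and $b=\lceil2\delta\rceil\le3\delta$. We guess three corrections.

The first one fixes the scale. Let $c_*$ be the largest modulus of a real or imaginary part of the $c_j$. By \eqref{eq:corr}, $c_*/m\le N^{O(1)}$. Guess the integer $i_*=\lfloor2c_*/(\beta m)\rfloor$ and put $\gamma=i_*\beta/(2c_*)$, with $\gamma=0$ if $c_*=0$. Then $|\gamma c_j-c_j/m|\le\beta$.

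The second one estimates $g/m$. Lemma~\ref{lem:sample}(a) with $H=PA$ and $\ell=\lceil\lambda\delta\rceil$ gives $u$ with $\nm{PA(w-u)}_Q^2\le9\lambda\delta$. By \eqref{eq:noiseQ}, the vector $f=g/m-PAu\in F_T$ has $\nm{f}_Q^2\le50q$. Apply Lemma~\ref{lem:greedy} to $f$ and the known vectors $v_j$, $j\notin T$, with threshold $\beta$. It yields a word $u'$ of length $O(q)$ such that $\hat g=PAu+\frac\beta2\sum_ju'_jv_j$ satisfies
\[
|a_j^\h(g/m-\hat g)|\le\beta\qquad(j\notin T).
\]

The third one is a vector $u''$ with
\begin{equation}\label{eq:third}
\nm{E(w-u'')}_\infty\le1/2-7\beta .
\end{equation}
In the general case, the right-hand side exceeds $1/4$. Lemma~\ref{lem:sample}(b) provides $u''$ with $\ell=\lceil64\mu^2b^2\ln(5N)\rceil$. This is $O(q\log N)$ because $\mu^2\delta^2\le\mu^2k\delta\le q$.

In the low-density case, $u''=0$ suffices. Indeed, the entries of $x$ of modulus at most $(1+\beta)m$ have $\ell_1$-norm at most $(1+\beta)m\ds(x)$. At every other index $j\notin T$, the entry of $v$ has modulus at least $\beta m\ge\beta|x'_j|$. Hence, $\nm{x'}_1\le(1+\beta)m\ds(x)+\nm{v}_1/\beta$. Using $\mu=\theta^2$ and $m>\theta/\beta^2$, we get
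\[
\nm{Ew}_\infty\le\mu\delta\le(1+\beta)(1/2-10\beta)+\frac{2\theta}{\beta m}\le1/2-7\beta .
\]

Now compute $\hat w_j=\gamma c_j+a_j^\h\hat g-(Eu'')_j$ for $j\notin T$. By \eqref{eq:corr}, \eqref{eq:third}, and $\theta/m\le\beta$, we have $|\hat w_j-w_j|\le1/2-4\beta$. Add all indices with $|\hat w_j|\ge1/2$ to $T$. They belong to $S$ and include every $j$ with $|x'_j|\ge(1-\beta)m$. The step costs $O(q\Lambda)$ guesses.

\subsubsection{Counting the Guesses}
Each corrected step reduces $m$ to at most $(1-\beta)m$. Fix $j\in S$. Over the corrected steps that begin with $j\notin T$, the numbers $|\tilde x_j|/m$ are at most one and grow geometrically, so their sum is at most $1/\beta$. The same bound holds for the sum of $\theta^2/m^2$. Summing over all corrected steps therefore gives
\[
\sum\delta\le k/\beta\qquad\text{and}\qquad\sum q\le(\lambda k+K^2)/\beta=13K^2/\beta .
\]
Thus, there are $O(K^2)$ corrected steps, and together they cost $O(K^2\Lambda)$ guesses. Since $T$ grows in every round, there are at most $N+1$ rounds. The procedure guesses the numbers of the rounds with a corrected step and of the final round. This takes $O(K^2)$ further guesses and removes the need to know $m$, $\delta$, or $q$.

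\subsubsection{The Remaining Entries}
At the end, $U\subseteq S$ and $\nm{\tilde x_{U^c}}_\infty\le\theta/\beta^2$. In the general case, this gives
\[
\nm{x_{U^c}}_1\le k\theta/\beta^2+\nm{v}_1=O(\sqrt k).
\]
In the low-density case, deleting an entry of $x$ does not lower the error, so $\nm{n+x_ja_j}_2\ge\nm{n}_2$. Expanding the square yields $|x_j+a_j^\h n|\ge|x_j|/2$. Moreover, $A^\h n-v=Ev+A^\h\tilde n$ has $\ell_\infty$-norm at most $3\theta$. Hence, $|x_j|\le2|\tilde x_j|+6\theta$ for all $j$, and
\[
\nm{x_{U^c}}_1\le\ds(x)\nm{x_{U^c}}_\infty=O(\rho/\sqrt\mu).
\]
This is also $O(\sqrt k)$, because $k\ge1/\mu$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:anchor}}\label{app:anchor}

Put $t=x_{U^c}$, and let $E_U$ be the principal submatrix of $E$ on $U$. Its Frobenius norm is at most $K$, so at most $9K^2$ of its eigenvalues exceed $1/3$ in modulus. From an approximate eigendecomposition, we compute a rational orthogonal projector $\Pi$ on $\C^U$ of rank at most $9K^2$ with $\nm{(I-\Pi)E_U}\le1/2$. The matrix $B=I+(I-\Pi)E_U$ satisfies $\nm{B^{-1}}\le2$, and
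\[
(I-\Pi)A_U^\h A_U=B-\Pi,\qquad\nm{(I-\Pi)A_U^\h}^2\le3/2 .
\]

Apply Lemma~\ref{lem:sample}(a) to $t$ and the rows of $E$ indexed by $U$. This map has columns of norm at most $\mu\sqrt k$, and $\nm{t}_1=O(\sqrt k)$. So $O(K^2)$ guesses give $u$ with $\nm{(E(t-u))_U}_2\le1$. Compute $z_0=B^{-1}(I-\Pi)(A_U^\h y-(Eu)_U)$. Since $A_U^\h y=A_U^\h A_Ux_U+(Et)_U+A_U^\h n$, we obtain
\begin{equation}\label{eq:split}
x_U=z_0+w+h_0,\qquad w=B^{-1}\Pi x_U,\qquad\nm{h_0}_2\le2(1+\sqrt{3/2})<4.5 .
\end{equation}
The vector $w$ lies in the known space $W=\operatorname{range}(B^{-1}\Pi)$, but it may be arbitrarily large.

Let $Y=U\setminus\supp x$. Compute an orthogonal basis $\{o_i\}$ of $A_UW$ with norms in $[1,2]$. Consider the following linear functionals on $W$:
\[
w\mapsto w_j\quad(j\in Y),\qquad w\mapsto o_i^\h A_Uw .
\]
At the vector $w$ of \eqref{eq:split}, each takes a value within $O(\sqrt k)$ of a known number. Indeed, $w_Y=-(z_0+h_0)_Y$ and $A_Uw=y-A_Uz_0-(n+At+A_Uh_0)$.

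Among these functionals, choose a basis of their span with maximal volume. By Cramer's rule, every functional in the family is a combination of this basis with coefficients of modulus at most one. Guess the at most $9K^2$ members of the basis, and guess their values at $w$ to within $1/(2N^3)$. By linear independence, we can compute $w'\in W$ that attains the guessed values.

Put $\Delta=w-w'$. As $\dim W\le N$, every functional in the family has modulus at most $1/(2N^2)$ at $\Delta$. Hence, $\nm{\Delta_Y}_1$ and $\nm{A_U\Delta}_2$ are both at most $1/(2N)\le\varepsilon/2$. Set $z=z_0+w'$ and $x^\circ=x-\Delta+\Delta_Y$. Then $\supp x^\circ\subseteq\supp x$ and $x^\circ_{U^c}=t$. The identities
\[
x^\circ_U-z=h_0+\Delta_Y,\qquad y-Ax^\circ=n+A\Delta-A\Delta_Y
\]
give the two required bounds.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

\subsubsection{Relaxation}
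With the convention $0/0=0$, define
\[
\omega(\xi)=\min\Big\{\sum_j\frac{|\xi_j|^2}{p_j}:p\in[0,1]^N,\ \sum_jp_j\le s\Big\},\qquad
\Phi(\xi)=\nm{y-A\xi}_2^2+\omega(\xi)-\nm{\xi}_2^2 .
\]
The function $\omega$ is convex, because $|\xi_j|^2/p_j$ is jointly convex. It equals $\nm{\xi}_2^2$ on $s$-sparse vectors. Hence, $\Phi(x^\circ)\le\nm{n}_2^2+3\varepsilon$.

Write $\xi=z+h+t$, with $h$ supported on $U$ and $t$ on $U^c$. Let $h^\circ$ and $t^\circ=x_{U^c}$ be the parts of $x^\circ$. Both have $\ell_1$-norm $O(\sqrt k)$. We guess the following objects.
\begin{itemize}
\item A multiple $b$ of $\varepsilon$ with $\nm{t^\circ}_1+\varepsilon\le b\le\nm{t^\circ}_1+2\varepsilon$.
\item A vector $g\in\C^U$ with $\nm{(E(h^\circ+2t^\circ))_U-g}_2\le\varepsilon$. By Lemma~\ref{lem:sample}(a), this takes $O(K^2\varepsilon^{-2})$ guesses.
\item In the general case, a vector $g'$ with $\nm{Et^\circ-g'}_\infty\le\sigma/2$, where $\sigma=\varepsilon/\lceil\sqrt k\rceil$. By Lemma~\ref{lem:sample}(b), this takes $O(K^2\varepsilon^{-2}\log N)$ guesses. In the low-density case, we instead set $g'=0$ and $\sigma=\mu b$.
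\end{itemize}
By Lemma~\ref{lem:local}, $b\sigma=O(\varepsilon)$ in the general case and $b\sigma=O(\varepsilon+\rho^2)$ in the low-density case.

Let $\mathcal C$ be the convex set of all $\xi$ with
\[
\nm{h}_2\le6,\qquad\nm{t}_1\le b,\qquad\nm{(E(h+2t))_U-g}_2\le2\varepsilon,\qquad\nm{Et-g'}_\infty\le\sigma .
\]
It has diameter $N^{O(1)}$ and contains a ball of radius $N^{-O(1)}$ around $x^\circ$. The function
\[
\Psi(\xi)=\Phi(\xi)-(h+t)^\h E(h+t)+\re(h^\h g+t^\h g')
\]
equals $\omega(\xi)$ plus an affine function, so it is convex. The identity $(h+t)^\h E(h+t)=\re\big(h^\h E(h+2t)\big)+t^\h Et$ shows that $|\Psi-\Phi|\le12\varepsilon+b\sigma$ on $\mathcal C$. The ellipsoid method \cite{GLS} minimizes $\Psi$ over $\mathcal C$ to within $\varepsilon$ in polynomial time. The resulting point satisfies
\begin{equation}\label{eq:relaxed}
\Phi(\xi)\le\Phi(x^\circ)+25\varepsilon+2b\sigma\le\nm{n}_2^2+28\varepsilon+2b\sigma .
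\end{equation}

\subsubsection{Rounding}
Compute a feasible rational $p$ that attains $\omega(\xi)$ to within $\varepsilon$. Fix $\zeta_j=\xi_j/p_j$, and consider the function
\[
J(p)=\Big\|y-\sum_jp_j\zeta_ja_j\Big\|_2^2+(1+\mu)\sum_j|\zeta_j|^2p_j(1-p_j).
\]
Initially, $J(p)\le(1+\mu)(\Phi(\xi)+\varepsilon)$. Along the direction $e_i-e_j$, the quadratic coefficient of $J$ is
\[
\nm{\zeta_ia_i-\zeta_ja_j}_2^2-(1+\mu)(|\zeta_i|^2+|\zeta_j|^2)\le0 .
\]
So, while two coordinates of $p$ are fractional, we can make one of them integral without changing $\sum_jp_j$ or increasing $J$. The function $J$ is also concave along each $e_i$. A last fractional coordinate can thus be rounded as well, and $\sum_jp_j\le s$ is preserved because $s$ is an integer.

For the final $p$, the vector with entries $\hat x_j=p_j\zeta_j$ is $s$-sparse and has squared error $J(p)$. The claim follows from \eqref{eq:relaxed} and $\mu\le\varepsilon$.\hfill$\square$

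\subsection{Proofs of Theorems~\ref{thm:general} and~\ref{thm:low}}\label{app:theorems}

It suffices to obtain the ratios with $O(\varepsilon)$ in place of $\varepsilon$. If $N<4$, $\varepsilon<1/N$, or $\mu>\varepsilon$, then $s=O(\kappa/\varepsilon)$, and exhaustive search is fast enough. Otherwise, if $\mu<N^{-2}$, we raise $\mu$ to $N^{-2}$. This leaves $\kappa=1$ and gives $\mu\ds(x)\le1/N\le\min\{1/4,\varepsilon\}$ for every $x$, so the change is harmless.

For Theorem~\ref{thm:general}, let $x$ be a minimizer of \eqref{eq:problem}. For Theorem~\ref{thm:low}, replace the given $x$ by a subvector of least error; this increases neither its error nor $\ds(x)$. In both cases, $n=y-Ax$ satisfies $\nm{n}_2\le\nm{y}_2$.

By Cramer's rule, the least-squares error on any support is either zero or larger than some $\nu_0=2^{-\poly(L)}$. Let $\nu_1$ be a power of two that is smaller than $\nu_0$ by a sufficiently large constant factor. For each of the polynomially many powers of two $\nu\in[\nu_1,2+2\nm{y}_2]$, run the three stages on $y/\nu$ with all sequences of guesses. Discard runs that fail, exceed their time bound, or do not return an $s$-sparse vector. Refit every remaining output by least squares on its support, and return the best result.

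If $\nm{n}_2\ge\nu_1$, then some $\nu$ satisfies $\nu/2<\nm{n}_2\le\nu$. For this $\nu$, Lemmas~\ref{lem:local}--\ref{lem:round} give the ratio $1+O(\varepsilon)$ or $1+O(\varepsilon+\rho^2)$, respectively. If $\nm{n}_2<\nu_1$, then the choice $\nu=\nu_1$ gives an error $O(\nu_1)<\nu_0$, so the refitted error is zero. The total number of guesses is $O(\kappa^2\varepsilon^{-2}\Lambda)$, which gives the running times.

For the list in Theorem~\ref{thm:low}, take $\varepsilon=1$ and collect all outputs of the first stage. These outputs do not change when $y$ is multiplied by a positive number. If $y=Ax$, we may therefore assume that all non-zero entries of $x$ exceed $\theta/\beta^2$ in modulus. Since $n=0$ gives $v=0$, the correct guesses produce $U=\supp x$.\hfill$\square$

\section{Proofs of the Lower Bounds}

In this appendix, $n$ is a number of Boolean variables, and auxiliary symbols are local to each proof.

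\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

For points $p=(u,a)$ and $p'=(u',a')$ of $\F_2^k\times\F_2^k$, let $[p,p']=u\cdot a'+a\cdot u'$. Put $s=2^k$. The symmetric matrix $\Sigma$ with entries $(-1)^{[p,p']}$ satisfies $\Sigma^2=s^2I$. For a set $S$ of points, let $e(S)$ be the number of ordered pairs in $S$ with $[p,p']=1$.

\begin{lem}[Stability]\label{lem:stable}
If $|S|=s$ and $e(S)\le s^2/1000$, then some $k$-dimensional subspace $V$ satisfies $|V\cap S|\ge0.9s$.
\end{lem}

\begin{proof}
Let $d(p)$ be the fraction of points $p'\in S$ with $[p,p']=1$, and let $D_j=\{p:d(p)\le j/100\}$. Since $d$ is subadditive, $D_i+D_j\subseteq D_{i+j}$. Parseval's identity gives $\sum_p(1-2d(p))^2=s$, so $|D_5|\le s/0.81<1.8s$. Markov's inequality gives $|D_1\cap S|\ge0.9s$.

For $p\in D_4$, the subsets $D_1$ and $p+D_1$ of $D_5$ must therefore intersect, which shows that $p\in D_2$. Hence, $V=D_2$ is closed under addition. Its size is a power of two between $0.9s$ and $1.8s$, so it equals $s$.
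\end{proof}

\subsubsection{Encoding a Formula}
Take a Gap-ETH formula with $n$ large, and put $b=\lfloor\frac14\log_2n\rfloor$. Color the variables with $2D_0+1$ colors so that distinct variables in a common clause have different colors. Split the color classes into a total of $g=O(n/b^2)$ groups of at most $\binom b2$ variables. Within each group, give the variables distinct positions $(j,l)$ with $1\le j<l\le b$.

Let $k=gb=O(n/\log n)$, and write a point as $(u_i,a_i)_{i=1}^g$ with $u_i,a_i\in\F_2^b$. A point \emph{reads} the variable at position $(j,l)$ of group $i$ if $u_i=e_j$; the value read is the $l$th entry of $a_i$. Let $X$ be the set of points such that
\begin{enumerate}
\item[(i)] $u_i\cdot a_i=0$ for all $i$;
\item[(ii)] $a_i=0$ whenever $u_i=0$;
\item[(iii)] no clause has all its variables read with values that violate it.
\end{enumerate}
All points that satisfy (i) and have every $u_i$ of weight at least two lie in $X$. Hence, $|X|\ge s$.

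Suppose that the formula is satisfiable. Store the values of group $i$ in a symmetric matrix $M_i$ with zero diagonal. Then $S=\{(u_i,M_iu_i)_{i=1}^g:u_i\in\F_2^b\}$ is a subset of $X$ with $|S|=s$ and $e(S)=0$.

Suppose instead that every assignment violates at least $\varepsilon_0n$ clauses. We claim that $e(S)>s^2/1000$ for every $S\subseteq X$ of size $s$. Otherwise, Lemma~\ref{lem:stable} gives a $k$-dimensional subspace $V$ with at least $90\%$ of its points in $X$. A non-zero Boolean function of degree at most two is non-zero on at least a quarter of its domain, so (i) holds on all of $V$. By polarization, the projection $V_i$ of $V$ to group $i$ is self-orthogonal under $[\cdot,\cdot]$, and thus $\dim V_i\le b$. Since $\dim V=gb$, we conclude that $V=V_1\times\dots\times V_g$ and $\dim V_i=b$.

Each $V_i$ either contains a vector $(0,a)$ with $a\ne0$ or is the graph of a linear map $M_i$. In the second case, give the variable at position $(j,l)$ the value $(M_ie_j)_l$. In the first case, assign the variables of the group arbitrarily.

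For each violated clause, a uniform point of $V$ violates (ii) or (iii) within the groups of that clause with probability at least $2^{-3b}$. Each clause shares a group with $O(b^2)$ clauses. So there are $\Omega(n/b^2)$ violated clauses on disjoint sets of groups, and the corresponding events are independent. A uniform point of $V$ therefore lies in $X$ with probability at most $\exp(-\Omega(n^{1/4}/b^2))<0.9$. This contradiction proves the claim.

\subsubsection{The Dictionary}
Let $\mu=\rho/s$, index the atoms by $X$, and let $\Sigma_X$ be the principal submatrix of $\Sigma$ on $X$. Prescribe
\[
A^\h A=G=I+\tfrac\mu2(\one\one^\h-\Sigma_X),\qquad A^\h y=\one,\qquad\nm{y}_2^2=2/\mu .
\]
The matrix $G$ has unit diagonal. Its off-diagonal entries are $\mu$ if $[p,p']=1$ and zero otherwise. The joint Gram matrix of $y$ and the atoms is positive definite, because its Schur complement is $I-\frac\mu2\Sigma_X\succeq(1-\rho/2)I$. Rational $A$ and $y$ can be computed in polynomial time: take an $LDL^\top$ factorization and write each pivot as a sum of rational squares, using a binary expansion.

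Let $|S|=s$, and let $G_S=I+E_S$ be the principal submatrix of $G$. The least squared error on $S$ is $2/\mu-\one^\h G_S^{-1}\one$. For a satisfiable formula, some $S$ gives the value $2/\mu-s$. In general, we have
\[
G_S^{-1}=I-E_S+E_SG_S^{-1}E_S,\qquad\one^\h E_S\one=\mu e(S),\qquad\nm{E_S\one}_2^2\le\rho\mu e(S).
\]
Since $G_S\succeq(1-\rho/2)I$ and $\rho\le1/2$, it follows that
\[
\one^\h G_S^{-1}\one\le s-\mu e(S)\Big(1-\frac{\rho}{1-\rho/2}\Big)\le s-\frac{\mu e(S)}3 .
\]
Smaller supports can be enlarged to size $s$. So, for a formula of the second kind, the minimal squared error is at least $2/\mu-s+\rho s/3000$. The two thresholds differ by a factor of more than $1+\rho^2/6000>(1+\rho^2/20000)^2$.

An algorithm with the stated ratio would thus distinguish the two kinds of formulas. The instance has $N\le4^k=2^{O(n/\log n)}$ atoms and is built in time $2^{O(k)}$. A running time $N^{o(\log\log N)}$ is therefore $2^{o(n)}$, contrary to Gap-ETH.\hfill$\square$

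\subsection{Proof of Theorem~\ref{thm:eth}}\label{app:eth}

In 1-in-3-SAT, each clause has three distinct literals, exactly one of which must be true. Under ETH, this problem has no $2^{o(n)}$-time algorithm, by sparsification \cite{IPZ} and the linear-size reduction from 3-SAT \cite{Sch}. Add unused variables so that $m=2n\ge64$ is a power of four.

\subsubsection{A Base Instance}
Index $z\in\C^m$ by the literals. Let $Bz=\one$ be the system stating that each complementary pair and each clause sums to one. The pair equations imply $\one^\h z=n$. Replace each row $b$ of $B$ by $2b-\one^\h$, append one or more all-ones rows until the number of rows is a square, and normalize. This gives an equivalent rational system $Cz=f$ in which $C$ has unit-norm columns.

For $t_j=4^jm$, let $D_\alpha$ and $D_\beta$ be diagonal with entries $\alpha_j=(t_j^2-1)/(t_j^2+1)$ and $\beta_j=2t_j/(t_j^2+1)$. Let $H$ be an orthogonal Hadamard matrix of order $m$. For an integer $\Gamma=2^{\poly(n)}$ that is large enough for the arguments below, put $c=(\Gamma,\Gamma^2,\dots,\Gamma^m)^\top$ and
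\[
A_0=\begin{bmatrix}HD_\alpha&I\\ CD_\beta&0\end{bmatrix},\qquad y_0=\begin{bmatrix}c\\ f\end{bmatrix}.
\]
The columns of $A_0$ have unit norm and coherence at most $1/\sqrt m$. The solutions are the pairs $(x,w)$ with $BD_\beta x=\one$ and $w=c-HD_\alpha x$.

A satisfying assignment $z$ gives the solution with $x=D_\beta^{-1}z$, which has $n+m$ non-zero entries. If $\Gamma\ge10\sum_j1/\beta_j$, then its consecutive sorted magnitudes differ by a factor of at least two. Its hereditary density is thus at most $2$.

Conversely, let $(x,w)$ be a solution with at most $n+m$ non-zero entries. Put $P=\supp x$ and $Y=\{i:w_i=0\}$, so that $|Y|\ge|P|-n$. Let $\mathcal A$ be the affine space of solutions of $BD_\beta x'=\one$ supported in $P$. Let $\mathcal A_0\supseteq\mathcal A$ be defined in the same way by the pair equations alone. Then $\dim\mathcal A_0=|P|-n$.

Suppose that $|Y|>\dim\mathcal A$. On the columns in $P$, the rows of $HD_\alpha$ indexed by $Y$ are then linearly dependent modulo the rows of $BD_\beta$. By Cramer's rule, there is such a dependence with integer coefficients bounded by $2^{\poly(n)}$, independently of $\Gamma$. Applied to $x$, it shows that $\Gamma$ is a root of a non-zero integer polynomial with coefficients bounded in the same way. This is impossible for large $\Gamma$.

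Hence, $\dim\mathcal A\ge|Y|\ge\dim\mathcal A_0$, and $\mathcal A=\mathcal A_0$. This space contains a point $x'$ for which $D_\beta x'$ is Boolean, so the formula is satisfiable.

\subsubsection{Lowering the Coherence}
Let $r$ be a perfect square, and put
\[
A=\begin{bmatrix}A_0\otimes\one_r^\h/\sqrt r\\ I_{2m}\otimes(I_r-\one_r\one_r^\h/r)\end{bmatrix},\qquad y=\begin{bmatrix}\sqrt r\,y_0\\0\end{bmatrix}.
\]
Then $A^\h A-I=(A_0^\h A_0-I)\otimes\one_r\one_r^\h/r$, so we may take $\mu=1/(r\sqrt m)$. The solutions are exactly those of the base instance with each entry repeated $r$ times.

With $s=3rm/2$, we have $N=2rm\le2s$ and $\kappa^2=9m/4$. An $s$-sparse solution exists if and only if the formula is satisfiable. In that case, there is one with $\mu\ds\le2/\sqrt m\le1/4$. The choice $r=\Theta(m^{(1-\vartheta/2)/(\vartheta-1)})$ gives $s=\Theta(\mu^{-\vartheta})$ and keeps the instance size polynomial. Running a $2^{o(\kappa^2)}$-time algorithm up to its time bound and checking its output would therefore decide 1-in-3-SAT in time $2^{o(n)}$.\hfill$\square$

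\end{document}
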